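\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, geometry, hyperref}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\def\de{\delta}
\def\ep{\epsilon}
\def\la{\lambda}
\def\si{\sigma}
\def\Om{\Omega}
\def\tOm{\widetilde{\Omega}}
\def\pa{\partial}
\def\vphi{\varphi}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cW{\mathcal{W}}
\def\loc{\mathrm{loc}}
\def\Zad{Z_{\mathrm{ad}}}

\title[Sharp tolerances for nonlocal optimal control]{Sharp tolerances and convergence rates for nonlocal optimal control problems with quasi-minimization constraints}
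\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study optimal control problems whose state minimizes, up to a tolerance $\ep$, a quasiconvex energy of a nonlocal gradient with order $s$ and horizon $\de$. We determine how much the tolerance must be enlarged to recover the local problem. For every $\ep\ge0$, including the exact constraint $\ep=0$, an enlargement of order $1-s$ suffices as $s\to1^-$. As $\de\to0^+$, order $\de\log(1/\de)$ suffices uniformly in $s$, and order $\de$ suffices for integrands that are convex in the gradient. For almost every fixed tolerance the optimal values converge at the same rates. These estimates need Lipschitz conditions on the integrands, but no uniqueness or regularity of minimizers.

The orders $1-s$ and $\de$ are optimal. The examples that prove this also show that a recent convergence theorem of Siktar, stated for every fixed $\ep>0$, can fail at any prescribed $\ep$. We prove that it holds outside a countable set of tolerances.
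\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the localization of the optimal control problems
\begin{equation}\label{intro}
J_{\de,s}(\ep):=\inf\big\{\cF_{\de,s}(u,g)\ \big|\ u\in H^{s,p,\de}_0(\Om_{-\de};\R^n),\ g\in\Zad,\ \cW^{\de,s}_g(u)\le\inf\cW^{\de,s}_g+\ep\big\}.
\end{equation}
The control $g$ is a body force. The energy $\cW^{\de,s}_g$ and the cost $\cF_{\de,s}$ are quasiconvex integral functionals of the nonlocal gradient $D^s_\de u$ of Bellido, Cueto and Mora-Corral \cite{BCM}. Replacing $D^s_\de$ by $\nabla$ gives a local problem with value $J_\loc(\ep)$.

Cueto, Kreisbeck and Sch\"onberger proved $\Gamma$-convergence of such energies as $s\to1^-$ \cite{CKS1} and as $\de\to0^+$ \cite{CKS2}. Cueto and Siktar \cite{CS} introduced \eqref{intro} with $\ep=0$. They left open the convergence of solutions for nonconvex energies, and also the simultaneous limit in $s$ and $\de$. The closest work to ours is that of Siktar \cite{S}, who introduced the tolerance. The main results there (Theorems 4.10 and 4.20) assert that, for each fixed $\ep>0$, values and solutions converge along a subsequence in either limit. No rate is given, and Remark 4.14 of that paper raises the question of reaching $\ep=0$ through positive tolerances.

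We compare the two value functions as a whole. We look for small $\eta=\eta(\de,s)$ such that
\begin{equation}\label{levy}
J_{\de,s}(\ep+\eta)\le J_\loc(\ep)+\eta\quad\text{and}\quad J_\loc(\ep+\eta)\le J_{\de,s}(\ep)+\eta\qquad\text{for all }\ep\in[0,R],
\end{equation}
where $R$ is fixed. We work on Lipschitz domains and obtain three results.

First, under the hypotheses of \cite{S} on the data, and without coercivity of the cost in the state, \eqref{levy} holds with some $\eta\to0$. The order $s$ may vary arbitrarily as $\de\to0^+$. Consequently, nonlocal solutions with tolerance $\ep+\eta$ converge, up to subsequences, to local solutions with tolerance $\ep$, for \emph{every} $\ep\ge0$. Outside a countable set of $\ep$ no enlargement is needed (Theorem \ref{T:conv}).

Second, and this is the main contribution, we quantify $\eta$ (Theorems \ref{T:s} and \ref{T:de}). If the integrands satisfy a Lipschitz condition in the state variable, then $\eta$ can be taken to be a constant multiple of the rate below.
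\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
Limit & Further hypotheses & Rate\\ \hline
$s\to1^-$ & none & $1-s$\\
$\de\to0^+$ & cost coercive, or independent of the gradient & $\de^\gamma$ for some $\gamma>0$\\
$\de\to0^+$ & Lipschitz in $x$ & $\de\big(1+\frac{\log(1/\de)}{\log(2/(1-s))}\big)$\\
$\de\to0^+$ & Lipschitz in $x$, convex in the gradient & $\de$
\end{tabular}
\end{center}
The last three estimates are uniform in $s\in(0,1)$. For almost every $\ep$, the same rates bound $|J_{\de,s}(\ep)-J_\loc(\ep)|$.

Third, the orders $1-s$ and $\de$ cannot be improved. For any $\ep\ge0$ we construct data for which the tolerance $\ep+c(1-s)$, respectively $\ep+c\de$, does not recover the local problem (Theorem \ref{T:sharp}). Thus the convergence question of \cite{CS} has a negative answer in general, and the theorems of \cite{S} are not valid for every $\ep>0$. Remark \ref{R:gap} locates the step that fails.

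It is well known in bilevel optimization that such problems can be unstable, and that relaxing the lower-level optimality helps; see Loridan and Morgan \cite{LM}, the survey \cite{CLM}, and Royset \cite{R}. Our first result applies that principle. Localization rates for linear nonlocal problems with regular local solutions are proved by Han, Scott and Tian \cite{HST}. We know of no earlier rates for nonconvex energies of $D^s_\de$, even for their minimum values. Our proofs start from the translation operators of \cite{BCM, CKS1}. For $s\to1^-$ we combine them with analytic dependence along an interpolation scale, an idea that goes back to \v{S}ne\u{\i}berg \cite{Sn} and to Rochberg and Weiss \cite{RW}. For $\de\to0^+$ we use a decay estimate for the inverse translation, together with either an inward deformation of the domain or a variant of Widman's hole filling \cite{W}.

Section \ref{S:prelim} contains the setting and the estimates on the translation operators. Section \ref{S:exist} treats compactness and existence. Section \ref{S:asym} proves convergence, the rates and their sharpness, and Section \ref{S:concl} lists what remains open.

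\section{Preliminaries}\label{S:prelim}

\subsection{Notation}

Let $n\ge1$, $p\in(1,\infty)$, $p'=p/(p-1)$, and let $\Om\subset\R^n$ be open and bounded. Put $d(x):=\operatorname{dist}(x,\R^n\setminus\Om)$ and $\Om_{-r}:=\{d>r\}$. States and controls take values in $\R^n$ and are extended by zero. We write $\|\cdot\|_p$ for the norm of $L^p(\R^n)$, $\langle g,u\rangle:=\int g\cdot u$, $\langle\xi\rangle:=(1+|\xi|^2)^{1/2}$, $\hat f(\xi):=\int f(x)e^{-ix\cdot\xi}dx$, and $\omega_n:=|B(0,1)|$. Throughout,
\[
\si:=1-s .
\]

Fix a smooth, nonnegative, radially nonincreasing function $w(x)=\bar w(|x|)$ that equals $1$ on $B(0,b_0)$ and is supported in $B(0,b_1)$, where $0<b_0<b_1<1$. As in \cite{CKS2}, we normalize the kernel to have integral $n$:
\[
\rho^s_1(x):=\kappa_s\frac{w(x)}{|x|^{n-1+s}},\qquad \kappa_s^{-1}:=\omega_n\int_0^1\bar w(t)t^{-s}dt,\qquad \rho^s_\de(x):=\de^{-n}\rho^s_1(x/\de).
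\]
Note that $\si\le\omega_n\kappa_s\le\si b_0^{-\si}$. For smooth $u$ the nonlocal gradient is
\begin{equation}\label{grad}
D^s_\de u(x):=\int_{\R^n}\frac{u(x)-u(y)}{|x-y|}\otimes\frac{x-y}{|x-y|}\rho^s_\de(x-y)\,dy .
\end{equation}
We consider two regimes, each with its own limit domain $\tOm$:
\begin{itemize}
\item[(S)] $\de$ is fixed, $s\to1^-$, and $\tOm:=\Om_{-\de}$;
\item[(H)] $\de\to0^+$, $s\in(0,1)$ is fixed or varies in any way, and $\tOm:=\Om$.
\end{itemize}
In both, $\tOm$ is assumed to be a nonempty Lipschitz domain. Constants $c,C>0$ never depend on the varying parameters. Statements about a regime are meant for $\si$, respectively $\de$, sufficiently small.

The Riesz fractional gradient is \eqref{grad} with kernel $c_{n,s}|x|^{1-n-s}$, where $c_{n,s}=2^s\pi^{-n/2}\Gamma(\frac{n+s+1}2)/\Gamma(\frac\si2)$. Its symbol is $i\xi|\xi|^{-\si}$ (see \cite{CKS1}). We have
\begin{equation}\label{beta}
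\beta_s:=\frac{\kappa_s}{c_{n,s}}=\frac{\omega_n\kappa_s}{\si}\cdot\frac{2^\si\,\Gamma(1+\frac n2)\Gamma(1+\frac\si2)}{\Gamma(1+\frac{n-\si}2)},\qquad 1\le\beta_s\le1+C\si ,
\end{equation}
where the lower bound uses $(\log\Gamma)'\ge-\log2$ on $[1,\infty)$. In regime (S), the papers \cite{CS, S} use the constant $c_{n,s}$. This multiplies $D^s_\de$ by $\de^\si/\beta_s=1+O(\si)$, and Remark \ref{R:norm} covers that convention.

\subsection{Functional analytic framework}

Let $Q^s_\de(x):=\int_{|x|}^\infty\bar\rho^s_\de(t)\,t^{-1}dt$, where $\bar\rho^s_\de$ is the radial profile of $\rho^s_\de$, and let $\cQ u:=Q^s_\de*u$. The kernel $Q^s_\de$ is nonnegative and supported in $B(0,b_1\de)$. Fubini's theorem gives
\begin{equation}\label{moments}
\int Q^s_\de\,dx=1,\qquad\int|x|\,Q^s_\de(x)\,dx\le C\si\de .
\end{equation}
For smooth $u$ one has $D^s_\de u=\nabla\cQ u$ \cite{BCM, CKS1}. We take this as the definition of $D^s_\de$ on
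\[
H:=\{u\in L^p(\R^n;\R^n)\mid\cQ u\in W^{1,p}(\R^n;\R^n)\}.
\]
The state spaces are
\[
X_{\de,s}:=\{u\in H\mid u=0\text{ a.e. outside }\Om_{-\de}\},\qquad X_\loc:=W^{1,p}_0(\tOm;\R^n).
\]
If $u$ vanishes outside $\Om_{-\de}$, then $\cQ u$ has compact support in $\Om$. This fact and mollification show that $X_{\de,s}$ is the space $H^{s,p,\de}_0(\Om_{-\de};\R^n)$ of \cite{S}. Since $\tOm$ is Lipschitz, $X_\loc$ consists of the functions in $W^{1,p}(\R^n;\R^n)$ that vanish a.e.\ outside $\tOm$.

The symbol of $\cQ$ is $q_s(\de\xi)$, where $q_s:=\widehat{Q^s_1}$. Its positivity and decay are known \cite{BCM, CKS1}. We need a version that retains the factor $\si$.

\begin{lemma}[Symbol estimates]\label{L:symbol}
Let $\mu_s(\xi):=\langle\xi\rangle^\si q_s(\xi)$. Uniformly in $s\in(0,1)$ we have $\mu_s\ge c$ and
\[
|\pa^\alpha(\mu_s^{\pm1}-1)(\xi)|\le C_\alpha\,\si\,\langle\xi\rangle^{-|\alpha|}\qquad\text{for every multi-index }\alpha .
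\]
\end{lemma}

\begin{proof}
For $|\xi|\le1$, \eqref{moments} gives $|\pa^\alpha(q_s-1)|\le C\si$, and the bound for $\mu_s-1$ follows.

For $|\xi|\ge1$, write $w=1-(1-w)$ in \eqref{grad}. This gives
\[
i\xi\,q_s(\xi)=\beta_s\,i\xi|\xi|^{-\si}+\kappa_s\hat k_s(\xi),\qquad k_s(x):=(1-w(x))\frac{x}{|x|^{n+s+1}} .
\]
We have $|\pa^{\alpha'}k_s(x)|\le C_{\alpha'}\langle x\rangle^{-n-|\alpha'|}$ uniformly in $s$. Hence $\pa^{\alpha'}(x^\alpha k_s)$ is bounded in $L^1$ whenever $|\alpha'|>|\alpha|$. So on $\{|\xi|\ge1\}$ every derivative of $\hat k_s$ decays faster than any power, uniformly in $s$. Also $\kappa_s\le C\si$ and $|\pa^\alpha((1+|\xi|^{-2})^{\si/2}-1)|\le C_\alpha\si|\xi|^{-|\alpha|}$. Together with \eqref{beta}, this proves the bound for $\mu_s-1$.

These estimates give $\mu_s\ge1/2$ when $\si$ is small or $|\xi|$ is large. The remaining pairs $(s,\xi)$ lie in a compact subset of $[0,1)\times\R^n$, on which $q_s(\xi)$ is continuous. It is also positive there. Indeed $q_s(0)=1$, and for $\xi\ne0$ formula \eqref{grad} gives
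\[
|\xi|^2q_s(\xi)=\kappa_s\int_{S^{n-1}}|\theta\cdot\xi|\int_0^\infty\sin(t|\theta\cdot\xi|)\frac{\bar w(t)}{t^{1+s}}\,dt\,d\theta>0,
\]
because $\bar w(t)t^{-1-s}$ is strictly decreasing where it is positive. Thus $\mu_s\ge c$, and the bound for $\mu_s^{-1}-1$ follows from the chain rule.
\end{proof}

In particular, $\cQ$ is invertible on tempered distributions. Its inverse $\cP$ has symbol $1/q_s(\de\xi)$.

\begin{lemma}[Translation error]\label{L:trans}
For all $s\in(0,1)$ and $\de>0$, the operator $\cP$ maps $W^{1,p}(\R^n;\R^n)$ onto $H$, and
\begin{equation}\label{trans}
\|u-\cQ u\|_p\le C\si\de\,\|D^s_\de u\|_p\qquad\text{for all }u\in H,
\end{equation}
with $C=C(n,p,w)$. In both regimes, $\|u\|_p+\|\cQ u\|_p\le C\|D^s_\de u\|_p$ on $X_{\de,s}$.
\end{lemma}

\begin{proof}
We have $q_s^{-1}-1=\langle\xi\rangle^\si(\mu_s^{-1}-1)+(\langle\xi\rangle^\si-1)$. Lemma \ref{L:symbol} therefore gives $|\pa^\alpha(q_s^{-1}-1)|\le C_\alpha\si|\xi|^{1-|\alpha|}$ for $|\alpha|\ge1$. The same bound holds for $\alpha=0$, since $q_s(0)=1$. By Mikhlin's theorem, the symbols $\xi_k|\xi|^{-2}(q_s^{-1}-1)$ are $L^p$ multipliers of norm at most $C\si$. Rescaling gives $\|\cP v-v\|_p\le C\si\de\|\nabla v\|_p$ for $v\in W^{1,p}$. This proves the first two claims. The last follows from \eqref{trans} and Poincar\'e's inequality for $\cQ u\in W^{1,p}_0(\Om;\R^n)$.
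\end{proof}

We also use two product rules. If $f\in H$ and $\chi\in C_c^\infty(\R^n)$, then $\chi f\in H$ and
\begin{equation}\label{leibniz}
\begin{aligned}
(\cQ(\chi f)-\chi\cQ f)(x)&=\int(\chi(y)-\chi(x))f(y)\,Q^s_\de(x-y)\,dy,\\
(D^s_\de(\chi f)-\chi D^s_\de f)(x)&=\int\frac{\chi(x)-\chi(y)}{|x-y|}\,f(y)\otimes\frac{x-y}{|x-y|}\,\rho^s_\de(x-y)\,dy .
\end{aligned}
\end{equation}
Both are immediate for smooth $f$ and extend to $H$ by mollification.

\subsection{Energies and cost functionals}

The following is assumed throughout.

\begin{assumption}[Assumptions on the data]\label{A:data}
The integrands $W,F:\Om\times\R^n\times\R^{n\times n}\to\R$ are Carath\'eodory functions, quasiconvex in the last variable, and
\[
c|A|^p-C\le W(x,z,A)\le C(1+|z|^p+|A|^p),\qquad -C\le F(x,z,A)\le C(1+|z|^p+|A|^p).
\]
The set $\Zad\subset L^{p'}(\Om;\R^n)$ is nonempty, closed and convex. The weight $\Lambda\in L^\infty(\Om)$ satisfies $\Lambda\ge c$.
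\end{assumption}

We call $F$ \textbf{coercive} if $F\ge c|A|^p-C$. This is required in \cite{S}. For the rates we use the first, or both, of the following conditions on $G=W$ and $G=F$.
\begin{itemize}
\item[(L)] $|G(x,z,A)-G(x,z',A')|\le C(1+|z|+|z'|+|A|+|A'|)^{p-1}(|z-z'|+|A-A'|)$.
\item[(X)] The function $\widetilde G(x,z,A):=G(x,z,A)-G(x,z,0)$ satisfies
\[
|\widetilde G(x,z,A)-\widetilde G(y,z,A)|\le C|x-y|(1+|z|+|A|)^p .
\]
\end{itemize}
For $z=z'$, condition (L) follows from quasiconvexity and growth, through separate convexity (see \cite[Section 2.3]{D}). So (L) restricts only the dependence on $z$. It is automatic for integrands $G(x,A)$.

Let the index $\iota$ stand for either $(\de,s)$ or $\loc$, and let $D_\iota$ be $D^s_\de$ or $\nabla$ accordingly. For $u\in X_\iota$ define
\begin{gather*}
I^\iota_G(u):=\int_\Om G(x,u,D_\iota u)\,dx,\qquad\cF_\iota(u,g):=I^\iota_F(u)+\int_\Om\Lambda|g|^{p'}dx,\\
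\cW^\iota_g(u):=I^\iota_W(u)-\langle g,u\rangle,\qquad m^\iota_g:=\inf_{X_\iota}\cW^\iota_g .
\end{gather*}
Integrating the local energy over $\tOm$ instead of $\Om$ changes it only by a constant. Under (L), H\"older's inequality gives
\begin{equation}\label{lip}
|I^\iota_G(u)-I^{\iota'}_G(u')|\le C_M\big(\|u-u'\|_p+\|D_\iota u-D_{\iota'}u'\|_p\big)
\end{equation}
whenever $\|D_\iota u\|_p,\|D_{\iota'}u'\|_p\le M$.

\subsection{Problem formulations}

\begin{problem}[Control problem with tolerance $\ep\ge0$]\label{P}
Minimize $\cF_\iota$ over
\[
\T^\iota_\ep:=\{(u,g)\in X_\iota\times\Zad\mid\cW^\iota_g(u)-m^\iota_g\le\ep\}.
\]
We denote the infimum by $J_\iota(\ep)$.
\end{problem}

\begin{definition}[Distance between value functions]
For $R\ge0$, let $\Delta_R(\de,s)$ be the infimum of all $\eta>0$ for which \eqref{levy} holds.
\end{definition}

This is a L\'evy-type distance. Each $J_\iota$ is nonincreasing, so \eqref{levy} holds for every $\eta>\Delta_R(\de,s)$.

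\section{Existence theory}\label{S:exist}

Existence for the nonlocal problem is treated in \cite{CS, S}. We do not need it, because our results apply to all asymptotically optimal pairs. In this section we establish compactness and solve the local problem.

\begin{lemma}[Uniform bounds]\label{L:bounds}
The number $m^\iota_g$ is finite. If $\cW^\iota_g(u)\le m^\iota_g+\ep$, then
\[
\|D_\iota u\|_p^p\le C(1+\ep+\|g\|_{p'}^{p'}),\qquad c\|g\|_{p'}^{p'}\le\cF_\iota(u,g)+C .
\]
There is a constant $K_0$ such that $|J_\iota(\ep)|\le K_0$ for all $\ep>0$ and all $\iota$.
\end{lemma}

\begin{proof}
By Lemma \ref{L:trans}, $\cW^\iota_g(u)\ge c\|D_\iota u\|_p^p-C-C\|g\|_{p'}\|D_\iota u\|_p$, while $m^\iota_g\le\cW^\iota_g(0)\le C$. Young's inequality gives the finiteness of $m^\iota_g$ and the first estimate. The second follows from $F\ge-C$, and it bounds $J_\iota$ from below. For the upper bound, fix $g_0\in\Zad$ and test with any $u$ such that $\cW^\iota_{g_0}(u)\le m^\iota_{g_0}+\min\{\ep,1\}$.
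\end{proof}

In the next two statements, $\iota_j$ is either a sequence $(\de_j,s_j)$ in one of the two regimes, or the constant sequence $\loc$. The first statement is in essence the $\Gamma$-convergence of \cite{CKS1, CKS2}. We include a proof because $s_j$ is unrestricted in (H).

\begin{lemma}[Compactness and recovery]\label{L:gamma}
Let $G\in\{W,F\}$.
\begin{enumerate}
\item[(a)] Suppose $u_j\in X_{\iota_j}$ and $\|D_{\iota_j}u_j\|_p$ is bounded. Then there are $u\in X_\loc$ and a subsequence with $u_j\to u$ and $D_{\iota_j}u_j\rightharpoonup\nabla u$ in $L^p$. Along it, $\liminf I^{\iota_j}_G(u_j)\ge I^\loc_G(u)$.
\item[(b)] For $u\in X_\loc$ there are $u_j\in X_{\iota_j}$ with $u_j\to u$ and $D_{\iota_j}u_j\to\nabla u$ in $L^p$. In particular, $I^{\iota_j}_G(u_j)\to I^\loc_G(u)$.
\item[(c)] If $g_j\rightharpoonup g$ in $L^{p'}$, then $m^{\iota_j}_{g_j}\to m^\loc_g$.
\end{enumerate}
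\end{lemma}

\begin{proof}
(a) Put $v_j:=Q^{s_j}_{\de_j}*u_j$, or $v_j:=u_j$ in the local case. A subsequence converges weakly in $W^{1,p}_0(\Om;\R^n)$, and strongly in $L^p$, to some $u$. By \eqref{trans}, $u_j\to u$ in $L^p$. Hence $u$ vanishes outside $\tOm$, so $u\in X_\loc$. We now apply \cite[Theorem 3.7]{FM} with the operator curl. For integrands as in Assumption \ref{A:data}, it states that
\[
\liminf\int_\Om G(x,u_j,\nabla v_j)\,dx\ge\int_\Om G(x,u,\nabla v)\,dx
\]
whenever $u_j\to u$ in measure and $v_j\rightharpoonup v$ in $W^{1,p}$.

(b) If $u\in C_c^\infty(\tOm;\R^n)$, then $u\in X_{\iota_j}$ for large $j$, and $D_{\iota_j}u\to\nabla u$ in $L^p$ by \eqref{moments}. Density and a diagonal argument give the general case.

(c) Part (b) gives $\limsup m^{\iota_j}_{g_j}\le m^\loc_g$. For the lower bound, pass to a subsequence realizing the lower limit. Choose $u_j$ with $\cW^{\iota_j}_{g_j}(u_j)\le m^{\iota_j}_{g_j}+1/j$, and apply Lemma \ref{L:bounds} and (a).
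\end{proof}

\begin{proposition}[Limits of admissible pairs]\label{P:limits}
Let $\ep_j\ge0$ and $\ep_j\to\ep$.
\begin{enumerate}
\item[(a)] Suppose the pairs $(u_j,g_j)\in\T^{\iota_j}_{\ep_j}$ have bounded cost. Along a subsequence, $u_j$ converges to some $u$ as in Lemma \ref{L:gamma}(a), $g_j\rightharpoonup g$ in $L^{p'}$, $(u,g)\in\T^\loc_\ep$, and both terms of the cost are lower semicontinuous. In particular, $\liminf J_{\iota_j}(\ep_j)\ge J_\loc(\ep)$.
\item[(b)] If $0\le\ep'<\ep$, then $\limsup J_{\iota_j}(\ep_j)\le J_\loc(\ep')$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The subsequence and the semicontinuity come from Lemmas \ref{L:bounds} and \ref{L:gamma}(a) and the convexity of the control term. The set $\Zad$ is weakly closed, and $\langle g_j,u_j\rangle\to\langle g,u\rangle$. By Lemma \ref{L:gamma}(a),(c),
\[
\cW^\loc_g(u)-m^\loc_g\le\liminf\big(\cW^{\iota_j}_{g_j}(u_j)-m^{\iota_j}_{g_j}\big)\le\ep .
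\]

(b) Let $(u,g)\in\T^\loc_{\ep'}$ and take $u_j$ from Lemma \ref{L:gamma}(b). Then $\cW^{\iota_j}_g(u_j)-m^{\iota_j}_g$ has a limit that is at most $\ep'<\ep$. So $(u_j,g)\in\T^{\iota_j}_{\ep_j}$ for large $j$, and its cost tends to $\cF_\loc(u,g)$.
\end{proof}

\begin{theorem}[The local problem]\label{T:local}
For every $\ep\ge0$, the local Problem \ref{P} has a solution. The function $J_\loc$ is finite and right-continuous, and its set of discontinuities $E\subset(0,\infty)$ is at most countable.
\end{theorem}

\begin{proof}
Apply Proposition \ref{P:limits}(a) with $\iota_j=\loc$, $\ep_j=\ep+1/j$, and pairs of cost at most $J_\loc(\ep_j)+1/j\le K_0+1$. The limit pair lies in $\T^\loc_\ep$, so
\[
J_\loc(\ep)\le\cF_\loc(u,g)\le\lim J_\loc(\ep+1/j)\le J_\loc(\ep).
\]
Finally, a monotone function has at most countably many discontinuities.
\end{proof}

\section{Asymptotic Analysis}\label{S:asym}

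\subsection{Convergence of minimizers}

We begin with the result that needs only Assumption \ref{A:data}.

\begin{theorem}[Convergence for every tolerance]\label{T:conv}
In both regimes, $\Delta_R(\de,s)\to0$ for every $R\ge0$. Let $\iota_j=(\de_j,s_j)$ be a sequence in either regime, let $\ep_j\to\ep\in[0,R]$, and assume one of the following:
\begin{enumerate}
\item[(a)] $\ep>0$ and $\ep\notin E$;
\item[(b)] $\ep_j>\ep+\Delta_R(\de_j,s_j)$ for all large $j$.
\end{enumerate}
Then $J_{\iota_j}(\ep_j)\to J_\loc(\ep)$. Moreover, suppose $(u_j,g_j)\in\T^{\iota_j}_{\ep_j}$ and $\cF_{\iota_j}(u_j,g_j)-J_{\iota_j}(\ep_j)\to0$. Then every subsequence has a further subsequence along which
\[
u_j\to u\ \text{ in }L^p,\qquad D_{\iota_j}u_j\rightharpoonup\nabla u\ \text{ in }L^p,\qquad g_j\to g\ \text{ in }L^{p'},
\]
where $(u,g)$ solves the local problem with tolerance $\ep$.
\end{theorem}

\begin{proof}
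Suppose $\Delta_R\not\to0$. Then there are $\eta>0$, a sequence $\iota_j$ in the regime, and $t_j\to t$ in $[0,R]$, such that the same inequality of \eqref{levy} fails at every $t_j$. By monotonicity, for large $j$ either
\[
J_{\iota_j}(t_j+\eta)>J_\loc(t_j)+\eta\ge J_\loc(t+\eta/2)+\eta,
\]
or
\[
J_\loc(t)\ge J_\loc(t_j+\eta)>J_{\iota_j}(t_j)+\eta .
\]
These contradict parts (b) and (a) of Proposition \ref{P:limits}, respectively.

We turn to the values. The lower bound is Proposition \ref{P:limits}(a). In case (a), the upper bound follows by letting $\ep'\uparrow\ep$ in Proposition \ref{P:limits}(b). In case (b), \eqref{levy} gives $J_{\iota_j}(\ep_j)\le J_\loc(\ep)+\ep_j-\ep$.

Proposition \ref{P:limits}(a) now provides a limit $(u,g)\in\T^\loc_\ep$ of cost at most $J_\loc(\ep)$, so this pair is optimal. Both terms of the cost are lower semicontinuous and their sum converges to $\cF_\loc(u,g)$. Hence $\int\Lambda|g_j|^{p'}\to\int\Lambda|g|^{p'}$. Uniform convexity of $L^{p'}(\Lambda\,dx)$ gives $g_j\to g$ strongly.
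\end{proof}

To use (b) one needs bounds on $\Delta_R$. They will come from the following lemma.

\begin{lemma}[Comparison principle]\label{L:compare}
Let $\eta=\eta(\de,s)>0$. Suppose that for every $M$ there is $C_M$ with the following property. For $\{\iota,\iota'\}=\{(\de,s),\loc\}$, in either order, and for each $u\in X_\iota$ with $\|D_\iota u\|_p\le M$, there is $u'\in X_{\iota'}$ such that
\begin{equation}\label{transfer}
\|u'-u\|_p\le C_M\eta,\qquad I^{\iota'}_G(u')\le I^\iota_G(u)+C_M\eta\quad\text{for }G=W,F .
\end{equation}
Then $|m^{\de,s}_g-m^\loc_g|\le C\eta$ uniformly on bounded sets of controls, and $\Delta_R(\de,s)\le C_R\eta$.
\end{lemma}

\begin{proof}
For $g$ in a bounded set, \eqref{transfer} gives $\cW^{\iota'}_g(u')\le\cW^\iota_g(u)+C\eta$. Apply this along a minimizing sequence, which is uniformly bounded by Lemma \ref{L:bounds}. We obtain $m^{\iota'}_g\le m^\iota_g+C\eta$, and the first claim follows by symmetry.

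Let $\ep\in[0,R]$. We must show that $J_{\iota'}(\ep+C_R\eta)\le J_\iota(\ep)+C_R\eta$. If $J_\iota(\ep)>K_0$, this follows from Lemma \ref{L:bounds}. Otherwise it suffices to consider pairs $(u,g)\in\T^\iota_\ep$ of cost at most $K_0+1$. For these, $\|g\|_{p'}$ and $\|D_\iota u\|_p$ are bounded in terms of $R$. Therefore
\[
\cW^{\iota'}_g(u')-m^{\iota'}_g\le\ep+C_R\eta,\qquad\cF_{\iota'}(u',g)\le\cF_\iota(u,g)+C_R\eta .
\]
Take the infimum over $(u,g)$.
\end{proof}

\subsection{Convergence as $s\to1^-$}

The convergence $D^s_\de u\to\nabla u$ is not uniform on bounded subsets of $X_\loc$, so constant recovery sequences give no rate. Instead we conjugate a projection onto the functions vanishing outside $\tOm$ by the translation operator. We show that this changes the projection by only $O(\si)$ in operator norm.

\begin{proposition}[Uniform approximation of the state spaces]\label{P:gap}
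In regime (S) there are linear maps $T:X_{\de,s}\to X_\loc$ and $T':X_\loc\to X_{\de,s}$ such that
\begin{align*}
\|Tu-u\|_p+\|\nabla Tu-D^s_\de u\|_p&\le C\si\|D^s_\de u\|_p,\\
\|T'v-v\|_p+\|D^s_\de T'v-\nabla v\|_p&\le C\si\|\nabla v\|_p .
\end{align*}
\end{proposition}

\begin{proof}
We argue componentwise. Let $O$ be the complement of the closure of $\tOm$. It has compact Lipschitz boundary. By Stein's theorem \cite[Chapter VI, Theorem 5]{St}, there is a single linear extension operator $\mathcal E$ that is bounded from $W^{k,p}(O)$ to $W^{k,p}(\R^n)$ for $k=0,1,2$. Put $\Pi f:=f-\mathcal E(f|_O)$. Then $\Pi$ is bounded on $W^{k,p}(\R^n)$ for $k=0,1,2$. Moreover $\Pi f=0$ on $O$, and $\Pi f=f$ whenever $f=0$ on $O$. We claim that
\begin{equation}\label{commutator}
\|\cQ\Pi\cP v-\Pi v\|_{W^{1,p}}\le C\si\|v\|_{W^{1,p}}\qquad\text{for all }v\in W^{1,p}(\R^n).
\end{equation}

For $z\in\mathbb C$, let $\cB^z$ be the multiplier with symbol $\langle\de\xi\rangle^z$. By Mikhlin's theorem, $\cB^k:W^{k,p}\to L^p$ is an isomorphism for $k=1,2$, and the norms of $\cB^{iy}$ on $L^p$ and $L^{p'}$ grow at most polynomially in $y\in\R$. Fix Schwartz functions $f,\psi$ with $\|f\|_p=\|\psi\|_{p'}=1$, and set
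\[
\Psi(z):=\int_{\R^n}\Pi(\cB^{z-1}f)\,\cB^{1-z}\psi\,dx .
\]
This function is entire, and it grows at most polynomially in the strip $|\operatorname{Re}z|\le1$. On the boundary of the strip,
\[
\Psi(1+iy)=\int\Pi(\cB^{iy}f)\,\cB^{-iy}\psi\,dx,\qquad\Psi(-1+iy)=\int(\cB^2\Pi\cB^{-2})(\cB^{iy}f)\,\cB^{-iy}\psi\,dx .
\]
Both $\Pi$ and $\cB^2\Pi\cB^{-2}$ are bounded on $L^p$. So $|e^{z^2}\Psi(z)|\le C$ on both lines, with $C$ independent of $f$ and $\psi$. By the three lines theorem, $|\Psi|\le C$ on the unit disk. The Schwarz lemma then gives $|\Psi(\si)-\Psi(0)|\le C\si$. By duality, $\cB^1(\cB^{-\si}\Pi\cB^\si-\Pi)\cB^{-1}$ has norm at most $C\si$ on $L^p$. Equivalently,
\[
\|\cB^{-\si}\Pi\cB^\si-\Pi\|_{W^{1,p}\to W^{1,p}}\le C\si .
\]
Let $\cM$ be the multiplier with symbol $\mu_s(\de\xi)$. By Lemma \ref{L:symbol} and Mikhlin's theorem, $\cM^{\pm1}-\mathrm{Id}$ has norm at most $C\si$ on $W^{1,p}$. Since $\cQ\Pi\cP=\cM(\cB^{-\si}\Pi\cB^\si)\cM^{-1}$, we obtain \eqref{commutator}.

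Define $Tu:=\Pi\cQ u$ and $T'v:=\Pi\cP v$. Both vanish outside $\tOm$. Since $\Pi u=u$ and $\Pi v=v$,
\[
\cQ u-Tu=(\cQ\Pi\cP-\Pi)\cQ u,\qquad\cQ T'v-v=(\cQ\Pi\cP-\Pi)v .
\]
Thus $Tu\in X_\loc$ and $T'v\in X_{\de,s}$. The estimates follow from \eqref{commutator} and Lemma \ref{L:trans}.
\end{proof}

\begin{theorem}[Rate as $s\to1^-$]\label{T:s}
Assume (L). In regime (S), $\Delta_R(\de,s)\le C_R(1-s)$ for every $R\ge0$.
\end{theorem}

\begin{proof}
Proposition \ref{P:gap} and \eqref{lip} give \eqref{transfer} with $\eta=\si$, in both directions. Apply Lemma \ref{L:compare}.
\end{proof}

\subsection{Convergence as $\de\to0^+$}

Here $\cQ$ maps $X_{\de,s}$ into $X_\loc$, so only the opposite direction needs work. The function $\cP v$ has exactly the desired nonlocal gradient, but it violates the boundary condition. We first show that it can be truncated if $v$ vanishes in a layer of width comparable to
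\[
\ell(\de,s):=\de\Big(1+\frac{\log(1/\de)}{\log(2/\si)}\Big)\le C\de\log(1/\de).
\]

\begin{lemma}[Truncating the inverse translation]\label{L:trunc}
There is $K=K(n,p,w)$ with the following property. Let $s,\de\in(0,1)$, and let $v\in W^{1,p}(\R^n;\R^n)$ vanish on $\{d\le3K\ell(\de,s)\}$. Then there is $u\in X_{\de,s}$ with
\[
\|u-v\|_p+\|D^s_\de u-\nabla v\|_p\le C\de\|\nabla v\|_p .
\]
\end{lemma}

\begin{proof}
Let $K\ge2$, to be fixed below. Put
\[
f:=\cP v,\qquad S_i:=\{x\in\R^n\mid d(x)\le iK\de\},\qquad y_i:=\|f\|_{L^p(S_i)},\qquad k:=\Big\lceil\frac{\log(1/\de)}{\log(2/\si)}\Big\rceil .
\]
Then $(\si/2)^k\le\de$, and $v=0$ on $S_{k+2}$. By \eqref{trans},
\[
y_{k+2}\le\|f-v\|_p\le C\de\|\nabla v\|_p .
\]

For $1\le i\le k+1$, choose $\chi_i\in C_c^\infty(\R^n;[0,1])$ with $\chi_i=0$ on $S_i$, $\chi_i=1$ on $\{d\ge(i+1)K\de-\de\}$, and $|\nabla\chi_i|\le4/(K\de)$. Let $f_i:=(1-\chi_i)f$. The products $(1-\chi_i)\cQ f=(1-\chi_i)v$ and $(1-\chi_i)D^s_\de f=(1-\chi_i)\nabla v$ vanish. Hence $\cQ f_i$ and $D^s_\de f_i$ are, up to sign, the integrals in \eqref{leibniz}. Only points $y\in S_{i+1}$ contribute to these integrals. Young's inequality, \eqref{moments} and $\int\rho^s_\de=n$ give
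\[
\|\cQ f_i\|_p\le\frac{C\si}K\,y_{i+1},\qquad\|D^s_\de f_i\|_p\le\frac{4n}{K\de}\,y_{i+1}.
\]
Applying \eqref{trans} to $f_i$, we get $y_i\le\|f_i\|_p\le C\si K^{-1}y_{i+1}$ with $C=C(n,p,w)$. Fix $K\ge2C$. Iteration yields
\[
y_2\le(\si/2)^ky_{k+2}\le C\de^2\|\nabla v\|_p .
\]
The function $u:=\chi_1f=f-f_1$ belongs to $X_{\de,s}$. It satisfies $\|u-v\|_p\le\|f-v\|_p+y_2$ and $\|D^s_\de u-\nabla v\|_p=\|D^s_\de f_1\|_p\le Cy_2/\de$.
\end{proof}

Next we move a local state away from the boundary, controlling the energy and the cost at the same time.

\begin{lemma}[Clearing a boundary layer]\label{L:layer}
Consider regime (H) and assume (L). Let $v\in X_\loc$ with $\|\nabla v\|_p\le M$. For every $r>0$ below a threshold depending only on $\Om$, there is $v_r\in X_\loc$ that vanishes on $\{d\le r\}$ and satisfies
\[
\|\nabla v_r\|_p\le CM,\qquad\|v_r-v\|_p\le C_Mr^{\gamma_0},\qquad I^\loc_G(v_r)\le I^\loc_G(v)+C_Mr^{\gamma_0}\quad(G=W,F),
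\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $F$ is coercive or independent of $A$. Here $\gamma_0\in(0,\frac12]$ depends only on $n$, $p$, $\Om$ and the growth constants.
\item[(b)] Condition (X) holds. Here $\gamma_0=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\Om$ is Lipschitz, $|\{0<d<t\}|\le Ct$, and Hardy's inequality $\|f/d\|_{L^p(\Om)}\le C\|\nabla f\|_p$ holds on $W^{1,p}_0(\Om)$. For $0<t\le1$ put $\zeta_t:=\min\{1,(d/t-1)_+\}$, and let
\[
e(t):=\int_{\{0<d<t\}}\big(|\nabla v|^p+|v/d|^p\big)\,dx\le CM^p .
\]
Then $\|\nabla(\zeta_tv)\|_p\le CM$ and $\|\zeta_tv-v\|_p\le CMt$. Hardy's inequality for $(1-\zeta_t)v$ gives
\[
e(t)\le C\int_{\{d<t\}}|\nabla v|^p\,dx+C\big(e(2t)-e(t)\big).
\]
If $G$ is coercive, the growth bounds and this inequality give
\begin{equation}\label{hole}
\begin{aligned}
I^\loc_G(\zeta_tv)-I^\loc_G(v)&\le Ct+C\big(e(2t)-e(t)\big)-c\int_{\{d<t\}}|\nabla v|^p\,dx\\
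&\le Ct+C\big(e(2t)-(1+c_1)e(t)\big)
\end{aligned}
\end{equation}
for some $c_1\in(0,1]$. If both $W$ and $F$ are coercive, we use the same $c_1$ for both.

Let $N:=\lfloor\frac12\log_2(1/r)\rfloor$, $t_k:=2^kr$ and $\gamma_0:=\frac12\log_2(1+c_1)$. If $e(2t_k)\le(1+c_1)e(t_k)$ for some $0\le k\le N$, choose $t:=t_k\le\sqrt r$. Otherwise
\[
e(2r)\le(1+c_1)^{-N}e(t_{N+1})\le C_Mr^{\gamma_0},
\]
and we choose $t:=r$. In both cases the right side of \eqref{hole} is at most $C_Mr^{\gamma_0}$. Take $v_r:=\zeta_tv$. If $F$ does not depend on $A$, the bound for $I^\loc_F$ follows from (L) and $\|v_r-v\|_p\le CM\sqrt r$.

(b) Cover $\pa\Om$ by finitely many small balls $B_i$, with vectors $\nu_i$ such that
\[
d(x+t\nu_i)\ge d(x)+t\qquad\text{for }x\in\overline\Om\cap2B_i\text{ and small }t\ge0 .
\]
By the cone property, a large multiple of the inward axis of a Lipschitz chart serves as $\nu_i$. Take nonnegative $\chi_i\in C_c^\infty(B_i)$ whose sum is $1$ near $\pa\Om$, and set $\Phi(x):=x+r\sum_i\chi_i(x)\nu_i$. For small $r$, this is a diffeomorphism of $\R^n$ with $\|\Phi-\mathrm{id}\|_{C^1}\le Cr$. Adding the displacements one at a time, we find
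\[
d(\Phi(x))\ge d(x)+r\sum_i\chi_i(x)>r\qquad\text{for }x\in\Om .
\]
So $v_r:=v\circ\Phi^{-1}$ vanishes on $\{d\le r\}$, and $\|\nabla v_r\|_p\le CM$. Integrating $\nabla v$ along the segments $[x,\Phi(x)]$ gives $\|v_r-v\|_p\le CMr$. By (L), the term $\int G(x,v,0)\,dx$ changes by at most $C_Mr$. Since $\widetilde G(x,z,0)=0$, the remaining term is
\[
\int_\Om\widetilde G(y,v_r,\nabla v_r)\,dy=\int_\Om\widetilde G\big(\Phi(x),v,\nabla v\,(\nabla\Phi)^{-1}\big)\det\nabla\Phi\,dx .
\]
By (L), (X) and the growth bounds, it differs from $\int_\Om\widetilde G(x,v,\nabla v)\,dx$ by at most $C_Mr$.
\end{proof}

\begin{theorem}[Rates as $\de\to0^+$]\label{T:de}
Assume (L) and let $R\ge0$. In regime (H) the following hold, with constants independent of $s\in(0,1)$.
\begin{enumerate}
\item[(a)] If $F$ is coercive or independent of $A$, then $\Delta_R(\de,s)\le C_R\,\de^\gamma$ with $\gamma:=\gamma_0/2$.
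\item[(b)] If (X) holds, then $\Delta_R(\de,s)\le C_R\,\ell(\de,s)$.
\item[(c)] If (X) holds and $W,F$ are convex in $A$, then $\Delta_R(\de,s)\le C_R\,\de$.
\end{enumerate}
\end{theorem}

\begin{proof}
We verify the hypothesis of Lemma \ref{L:compare}. For $u\in X_{\de,s}$, take $u':=\cQ u\in X_\loc$. Then $\nabla u'=D^s_\de u$, so \eqref{trans} and \eqref{lip} give \eqref{transfer} with $\eta=\de$.

Now let $v\in X_\loc$ with $\|\nabla v\|_p\le M$. In cases (a) and (b), apply Lemma \ref{L:layer} with $r=3K\ell(\de,s)$, and then apply Lemma \ref{L:trunc} to $v_r$. By \eqref{lip}, this gives \eqref{transfer} with $\eta=r^{\gamma_0}+\de$. That proves (b). It also proves (a), because $r\le C\sqrt\de$.

In case (c), take $u:=v_{2\de}$ from Lemma \ref{L:layer}(b). Then $u\in X_{\de,s}$, and $D^s_\de u=Q^s_\de*\nabla u$ vanishes outside $\Om_{-\de}$. By Jensen's inequality,
\[
\int_\Om\widetilde G(x,u,D^s_\de u)\,dx\le\int Q^s_\de(h)\int_{\Om_{-\de}}\widetilde G\big(x,u(x),\nabla u(x-h)\big)\,dx\,dh .
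\]
In the inner integral, replace $(x,u(x))$ by $(x-h,u(x-h))$. By (X), (L) and $\|u-u(\cdot-h)\|_p\le CM\de$, the error is at most $C_M\de$. The inner integral then equals $\int_\Om\widetilde G(y,u,\nabla u)\,dy$, because $\Om_{-2\de}\subset\Om_{-\de}-h\subset\Om$. Hence
\[
I^{\de,s}_G(u)\le I^\loc_G(u)+C_M\de\le I^\loc_G(v)+C_M\de ,
\]
and $\|u-v\|_p\le C_M\de$. This is \eqref{transfer} with $\eta=\de$.
\end{proof}

The next statement collects the consequences in both regimes.

\begin{corollary}[Explicit tolerances and error estimates]\label{C:main}
In the setting of Theorem \ref{T:s} or \ref{T:de}, let $\eta=\eta(\de,s)$ be the corresponding rate $1-s$, $\de^\gamma$, $\ell(\de,s)$ or $\de$.
\begin{enumerate}
\item[(a)] For every $\ep\in[0,R]$, including $\ep=0$, the conclusions of Theorem \ref{T:conv} hold whenever $\ep_j\to\ep$ and $\ep_j\ge\ep+2C_R\,\eta(\de_j,s_j)$.
\item[(b)] At every $\ep>0$ where $J_\loc$ is differentiable, and hence for almost every $\ep>0$,
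\[
|J_{\de,s}(\ep)-J_\loc(\ep)|=O(\eta).
\]
\item[(c)] $|m^{\de,s}_g-m^\loc_g|\le C\eta$ uniformly on bounded sets of controls.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem \ref{T:conv}(b), and (c) is contained in Lemma \ref{L:compare}. For (b), take $R=\ep$ and $t:=2C_R\eta$. Once $t\le\ep$, \eqref{levy} gives
\[
J_\loc(\ep+t)-t\le J_{\de,s}(\ep)\le J_\loc(\ep-t)+t .
\]
Monotone functions are differentiable almost everywhere.
\end{proof}

\begin{remark}[Energies without minimizers]
Given (L), the proofs of Theorems \ref{T:s} and \ref{T:de} and of Corollary \ref{C:main}(b),(c) do not use quasiconvexity. So, apart from Theorem \ref{T:de}(c), these results also cover multi-well energies, whose infima need not be attained.
\end{remark}

\subsection{Sharpness}

We construct a local energy with a strict local minimizer lying exactly $\ep$ above the minimum. Nonlocality raises this gap by an amount of order $1-s$ or $\de$. A whole neighborhood of the local minimizer then becomes inadmissible.

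\begin{theorem}[Optimality of the tolerances]\label{T:sharp}
Let $p=2$, $n\ge1$ and $\ep\ge0$. Put $\eta:=1-s$ in regime (S) and $\eta:=\de$ in regime (H). There are data satisfying Assumption \ref{A:data}, (L) and (X), with $W,F$ convex in $A$ and $\Zad$ a box, and there is $c>0$, such that
\[
J_{\de,s}(\ep+c\eta)\ge J_\loc(\ep)+c\qquad\text{for all sufficiently small }\eta .
\]
In particular, $\Delta_R(\de,s)\ge c\eta$ for $R\ge\ep$. Moreover, no $L^2$ limit of nonlocal states admissible with tolerance $\ep+c\eta$ is an optimal local state for tolerance $\ep$. The integrand $F$ can be chosen coercive, or independent of $A$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The data.} Let $\la$ be the first Dirichlet eigenvalue of $-\Delta$ on $\tOm$. Let $\vphi$ be the positive eigenfunction with $\|\vphi\|_2=1$, which is bounded, and put $\psi:=\vphi e_1$. Define a target $a$, a set $B$ of competing states, and the controls by
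\begin{align*}
\text{(S):}\quad&a:=0,&&B:=\{\psi,-\psi\},&&\Zad:=\{fe_1\mid-\vphi\le f\le\vphi\};\\
\text{(H):}\quad&a:=\psi,&&B:=\{0\},&&\Zad:=\{fe_1\mid-\vphi\le f\le0\}.
\end{align*}
In both cases, $|a-b|=\vphi$ for $b\in B$, and every $g\in\Zad$ satisfies $|g|\le\vphi$ and $\langle g,a\rangle\le0$. Set
\begin{gather*}
k(x,z):=\vphi(x)|z|+2(\la+\ep)|z|^2,\\
h(x,z):=\min\Big\{\ep\vphi(x)^2+k(x,z-a(x)),\ \min_{b\in B}k(x,z-b(x))\Big\},\\
W(x,z,A):=|A|^2-\la|z|^2+h(x,z),\qquad F(x,z,A):=|z-a(x)|^2+\tau|A|^2,\qquad\Lambda:=1,
\end{gather*}
where $\tau\ge0$ is fixed in Step 4. Since $h\ge\la|z|^2-2\la\vphi^2$, Assumption \ref{A:data} holds. Conditions (L) and (X) are clear.

If $|z-a|\le\vphi/4$, then $|z-b|\ge3\vphi/4$ for $b\in B$. In that case $k(x,z-b)-k(x,z-a)\ge\ep\vphi^2$, so $h=\ep\vphi^2+k(x,z-a)$. If $|z-a|>\vphi/4$, then $h\ge0$ and $\ep\vphi^2+k(x,z-a)\le C|z-a|^2$. Therefore
\begin{equation}\label{hlower}
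h(x,z)\ge\ep\vphi^2+\vphi|z-a|+2\la|z-a|^2-C|z-a|^2\,\mathbf 1_{\{|z-a|>\vphi/4\}} .
\end{equation}
By the definition of $\la$ we have $\cW^\loc_0\ge0$. Also $\cW^\loc_0(b)=0$ for $b\in B$, and $\cW^\loc_0(a)=\ep$. Thus $(a,0)\in\T^\loc_\ep$, and
\begin{equation}\label{Jloc}
J_\loc(\ep)\le\tau\la .
\end{equation}

\textbf{Step 2: The nonlocal energy near $a$.} Let $g\in\Zad$ and $u\in X_{\de,s}$ with $\|u-a\|_2\le r_0$. Put $v:=\cQ u\in W^{1,2}_0(\Om;\R^n)$ and $S:=\{|u-a|>\vphi/4\}\subset\tOm$. For every $t>0$,
\[
|S|\le|\{x\in\tOm\mid\vphi(x)\le t\}|+16r_0^2/t^2 .
\]
So $|S|$ is uniformly small when $r_0$ is small. The H\"older and Sobolev inequalities and \eqref{trans} give
\[
\int_S|u-a|^2dx\le C|S|^{1/n}\|\nabla(v-a)\|_2^2+C\si^2\de^2\|\nabla v\|_2^2 .
\]
Also $-\langle g,u\rangle\ge-\int\vphi|u-a|$. By \eqref{hlower}, we can therefore fix $r_0>0$, independent of the varying parameters, so that
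\begin{equation}\label{Wlower}
\cW^{\de,s}_g(u)\ge\ep+\|\nabla v\|_2^2-\la\|u\|_2^2+2\la\|u-a\|_2^2-\tfrac14\|\nabla(v-a)\|_2^2-C\si^2\de^2\|\nabla v\|_2^2 .
\end{equation}

\textbf{Step 3: The gap.} We claim that, for such $u$ and $g$ and for small $\eta$,
\begin{equation}\label{gap}
\cW^{\de,s}_g(u)-m^{\de,s}_g\ge\ep+c_2\eta
\end{equation}
with a constant $c_2>0$.

\emph{Regime (S).} Here $a=0$, so \eqref{Wlower} gives $\cW^{\de,s}_g(u)\ge\ep$ for small $\si$. Test $m^{\de,s}_g$ with the better of $\pm\psi$. Since $0<q_s\le1$, Plancherel's theorem gives
\[
m^{\de,s}_g\le\|D^s_\de\psi\|_2^2-\|\nabla\psi\|_2^2\le-(2\pi)^{-n}\int(1-q_s(\de\xi))\,|\xi|^2|\hat\vphi(\xi)|^2d\xi .
\]
On $B(0,b_0/2)$ we have $Q^s_1\ge\kappa_sb_0/2\ge c\si$. Hence
\[
1-q_s(\xi)=\int(1-\cos(x\cdot\xi))\,Q^s_1(x)\,dx\ge c\si\int_{B(0,b_0/2)}(1-\cos(x\cdot\xi))\,dx .
\]
The last integral is independent of $s$ and positive for $\xi\ne0$. Thus $m^{\de,s}_g\le-c_2\si$, which proves \eqref{gap}.

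\emph{Regime (H).} Here $m^{\de,s}_g\le\cW^{\de,s}_g(0)=0$. We have $1-q_s(\xi)\le|\xi|^2/2$, and $q_s\ge c\langle\xi\rangle^{-1}$ by Lemma \ref{L:symbol}. So $q_s^{-2}\le1+C|\xi|^2$, and
\[
\|u\|_2^2\le\|v\|_2^2+C\de^2\|\nabla v\|_2^2 .
\]
The eigenvalue equation and \eqref{trans} give, respectively,
\begin{gather*}
\|\nabla v\|_2^2-\la\|v\|_2^2=\|\nabla(v-\psi)\|_2^2-\la\|v-\psi\|_2^2,\\
\|v-\psi\|_2^2\le2\|u-\psi\|_2^2+C\de^2\|\nabla v\|_2^2 .
\end{gather*}
Insert these three relations into \eqref{Wlower}. For small $\de$ we obtain
\[
\cW^{\de,s}_g(u)\ge\ep+\tfrac34\|\nabla(v-\psi)\|_2^2-C\de^2\|\nabla v\|_2^2\ge\ep+\tfrac12\|\nabla(v-\psi)\|_2^2-C\de^2 .
\]
The function $v$ vanishes on $\{d<t\}$, where $t:=(1-b_1)\de$. Test $-\Delta\vphi=\la\vphi$ with $\zeta:=\min\{d/t,1\}$. For small $t$,
\[
c\le\la\int\vphi\zeta\,dx=\int\nabla\vphi\cdot\nabla\zeta\,dx\le Ct^{-1/2}\|\nabla\vphi\|_{L^2(\{d<t\})} .
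\]
Therefore $\|\nabla(v-\psi)\|_2^2\ge c\de$, which proves \eqref{gap}.

\textbf{Step 4: Conclusion.} Fix any $\tau\in[0,r_0^2/(2\la)]$, and let $c:=\frac12\min\{c_2,r_0^2\}$. By \eqref{gap}, every $(u,g)\in\T^{\de,s}_{\ep+c\eta}$ satisfies $\|u-a\|_2>r_0$. With \eqref{Jloc}, this gives
\[
J_{\de,s}(\ep+c\eta)\ge r_0^2\ge J_\loc(\ep)+c .
\]
For $\eta<1$, \eqref{levy} therefore fails with $c\eta$ in place of $\eta$, so $\Delta_R\ge c\eta$. Finally, an $L^2$ limit of such states has distance at least $r_0$ from $a$. Its local cost is then at least $r_0^2>J_\loc(\ep)$.
\end{proof}

\begin{remark}[Optimality of the error estimate]
Take $\Zad=\{0\}$ and $W=F=|A|^2-\la|z|^2+2\la|z-\psi(x)|^2$. Then $J_\iota(\ep)=m^\iota_0$ for every $\ep>0$, and $m^\loc_0=0$. The computations of Step 3 give $m^{\de,s}_0\le-c(1-s)$ in regime (S), and $m^{\de,s}_0\ge c\de$ in regime (H). So the orders $1-s$ and $\de$ are optimal in Corollary \ref{C:main}(b),(c) as well.
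\end{remark}

\begin{remark}[The normalization $c_{n,s}$]\label{R:norm}
In regime (S), suppose $D^s_\de$ is multiplied by $\de^\si/\beta_s=1+O(\si)$. Lemma \ref{L:bounds} and Proposition \ref{P:gap} remain true. So does Lemma \ref{L:gamma}, after multiplying $v_j$ by the same factor. Hence all the convergence results and rates persist. If $\de\le1$, the factor is at most $1$ by \eqref{beta}. The bound $m^{\de,s}_g\le-c_2\si$ is then preserved, and the extra $O(\si)\|\nabla v\|_2^2$ in \eqref{Wlower} is absorbed. So Theorem \ref{T:sharp} persists too.
\end{remark}

\begin{remark}[Relationship to \cite{CS, S}]\label{R:gap}
Since $J_{\de,s}(\ep)\ge J_{\de,s}(\ep+c\eta)$, Theorem \ref{T:sharp} with $\ep=0$ and $\tau=0$ shows that the exactly constrained problems of \cite{CS} need not converge to the local one. With $\ep>0$ and $\tau>0$, it contradicts Theorems 4.10 and 4.20 of \cite{S}. Here the latter is read with the kernel scaling of \cite{CKS2}, on which it relies.

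The step that fails is in Case 2 of the proof of Theorem 4.10. There a state $u$ with energy gap exactly $\ep$ is replaced by $t_su+(1-t_s)v_s$, where $v_s$ is a nonlocal minimizer, and it is claimed that $t_s\to1$. By \eqref{gap}, this is impossible for $u=a$.

The idea of \cite{S} does work when $W(x,\cdot,\cdot)$ is convex. If $(u,g)\in\T^\loc_\ep$ and $v$ minimizes $\cW^\loc_g$, then $(tu+(1-t)v,g)\in\T^\loc_{t\ep}$. Letting $t\uparrow1$ shows that $J_\loc$ is left-continuous. Thus $E=\emptyset$, and Theorem \ref{T:conv}(a) applies to every $\ep>0$.
\end{remark}

\section{Concluding Remarks}\label{S:concl}

A fixed tolerance recovers the local control problem except at countably many values. A slightly enlarged tolerance recovers it always, even when the local constraint is exact minimization. Under the Lipschitz conditions above, the optimal order of the enlargement is $1-s$ as $s\to1^-$. As $\de\to0^+$, it is $\de$ for integrands convex in the gradient. It is also $\de$ for quasiconvex integrands whenever $1-s$ is bounded by a positive power of $\de$, since then $\ell(\de,s)\le C\de$.

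Two questions about the vanishing horizon remain open. For fixed $s$ and quasiconvex integrands, our upper and lower bounds differ by the factor $\log(1/\de)$. It comes from the tail of $\cP v$ in Lemma \ref{L:trunc}, and we do not know whether it is needed. For integrands that are only measurable in $x$, we have not determined the best exponent in Theorem \ref{T:de}(a).

\end{document}
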